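# HOW BADLY CAN LEAST SQUARES WEIGHTS FORECAST? SHARP RATES FOR THE ADAPTIVE LASSO AND THE ADAPTIVE GROUP LASSO IN GAUSSIAN VECTOR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Lasso and the adaptive group Lasso with least squares weights are oracle efficient in vector autoregressions of fixed dimension. We determine how much forecast accuracy they can lose when the dimension grows. We consider uniformly stable, well-conditioned Gaussian VARs with $N$ series, $T$ observations, fixed lag length $p$ and boundedly many relevant variables or groups per equation, with $Np/T$ bounded by a constant less than one. If $N\ge T^{1/2+\varepsilon}$, the optimally tuned adaptive Lasso with the usual weight exponent has worst-case excess forecast loss of exact order $N/T^{3/2}$ in probability. The plain Lasso attains $\log T/T$. The lower bound holds simultaneously for all values of the tuning parameter and survives least squares refitting. It occurs in a fixed fraction of the equations of a VAR with diagonal coefficient matrices. We also obtain the rate for any weight exponent and for groups of any common size, and show that a sufficiently large offset in the weights restores the rate of the plain Lasso.

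*Key words:* Vector autoregression, adaptive Lasso, group Lasso, lower bound, least squares bias, forecasting.

*JEL classifications:* C13, C32, C53.

## 1. Introduction

Forecasting equations with hundreds of covariates are now routine, and they are often estimated by penalized least squares. The adaptive Lasso of Zou (2006) and the adaptive group Lasso of Wang and Leng (2008) refine the Lasso by letting an initial estimate decide how heavily each coefficient is penalized. When there are fewer covariates than observations, least squares is the obvious initial estimator.

Callot and Kock (2013) proved that both procedures, weighted in this way, are oracle efficient in the stationary vector autoregression

$$y_t=\sum_{l=1}^pB_ly_{t-l}+e_t,\qquad y_t\in\mathbb R^N,\tag{1}$$

when $N$ and $p$ are fixed. In their application, however, $Np/T$ is initially about $0.6$. There the plain Lasso forecasts better than either adaptive version, which they attribute to imprecise initial estimates. This raises the question of how far their theory can be extended towards such dimensions.

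Existing upper bounds do not suggest an obstacle. Kock and Callot (2015) and Basu and Michailidis (2015) obtain fast rates for the Lasso in much larger VARs. With the Lasso as initial estimator, van de Geer et al. (2011) obtain prediction bounds for the adaptive Lasso of the same order as those for the Lasso.

The negative results that we know of are of three kinds. Leeb and Pötscher (2008) and Pötscher and Schneider (2009) show that tuning for consistent selection is costly near zero coefficients. Dalalyan et al. (2017) and Zhang et al. (2017) prove lower bounds of order $T^{-1/2}$ for every tuning, on badly conditioned designs that also defeat the plain Lasso. Ghosh et al. (2026) and Kapetanios et al. (2026) show that adaptive selection fails if the weights are assumed to be unfavorable.

In this paper we show that least squares generates harmful weights by itself, in a well-conditioned Gaussian VAR with one relevant variable per equation. If $Np/T$ tends to any limit in $(0,1)$, the coefficient of that variable can be bounded away from zero. Even so, with the usual weight exponent, no tuning rule guarantees a loss of smaller order than $T^{-1/2}$, while the plain Lasso attains $\log T/T$. We also prove a matching upper bound for uniformly stable, well-conditioned, sparse Gaussian VARs.

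The cause is the bias of least squares. Its dependence on the dimension is visible in Nicholls and Pope (1988) and Abadir et al. (1999). Closest to our analysis of it are Mikusheva and Sølvsten (2023), who show that feedback can make least squares inconsistent when there are many regressors. They express the bias through off-diagonal traces of a projection matrix, and we use such traces too. Our construction makes the bias cancel the one relevant coefficient while creating many small spurious ones.

Section 2 sets up the model and the example. Sections 3 and 4 give the lower bounds for the adaptive Lasso and the adaptive group Lasso. Section 5 gives the matching upper bound and the comparison with the plain Lasso. Section 6 concludes, and the appendix contains the proofs.

## 2. Model and notation

We observe $y_{1-p},\dots,y_T$. Let $Z_t=(y_{t-1}',\dots,y_{t-p}')'$ and let $Z$ be the $T\times Np$ matrix with rows $Z_t'$. Equation $i$ of (1) reads

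$$Y=Z\beta^*+\epsilon,\tag{2}$$

where the index $i$ is suppressed. The least squares estimator is $\hat\beta=(Z'Z)^{-1}Z'Y$. With $C=EZ_tZ_t'$, we measure accuracy by

$$\mathcal L(\beta)=(\beta-\beta^*)'C(\beta-\beta^*).$$

This is the excess mean square one-step forecast error on an independent copy of the process.

The series are divided into consecutive categories of $g$ series each. As in the application of Callot and Kock (2013), a group $G_j$ consists of one lag of one category. It is active if $\beta^*_{G_j}\ne0$. The ungrouped case is $g=1$. The lag length is fixed, but $N$, $g$ and the parameters may depend on $T$.

**Assumptions.** There are constants $A$, $s_0$ and $\theta,\bar\rho\in(0,1)$ such that:

1. The $e_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and the eigenvalues of $\Sigma$ lie in $[1/A,A]$.
2. $y_t=\sum_{h\ge0}\Psi_he_{t-h}$ with $\|\Psi_h\|\le A\theta^h$.
3. $\rho:=Np/T\le\bar\rho$.
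4. At most $s_0$ groups are active in (2).

Assumptions 1 and 2 keep the eigenvalues of $C$ bounded and bounded away from zero, so neither collinearity nor near unit roots play a role. Assumption 3 leaves least squares a fixed fraction of the degrees of freedom.

**2.1. An example.** Let $k$ be a power of two and $W_k$ a $k\times k$ Hadamard matrix, so that its entries are $\pm1$ and $W_kW_k'=kI_k$. For a multiple $n\le N/2$ of $gk$, put

$$O=I_{n/(gk)}\otimes k^{-1/2}W_k\otimes I_g .$$

This matrix is orthogonal. Each row has $k$ nonzero entries $\pm k^{-1/2}$, in $k$ different categories. For $b\in[0,1/2]$, let $B_1=\dots=B_{p-1}=0$ and

$$B_p=\begin{pmatrix}bI_n&0\\0&\frac12I_{N-n}\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I_n&O/2&0\\O'/2&I_n&0\\0&0&I_{N-2n}\end{pmatrix}.\tag{3}$$

Every series is a univariate autoregression with unit error variance. Assumptions 1, 2 and 4 hold with $A=2$, $\theta=2^{-1/p}$ and $s_0=1$.

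**2.2. Further notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c$ and $K$ may change from line to line. They depend only on $p$, the constants in the assumptions and the weight exponent $\gamma$ introduced next. All limits are as $T\to\infty$.

## 3. The adaptive Lasso

Let $g=1$ and fix $\gamma>0$. The adaptive Lasso $\tilde\beta(\lambda)$ minimizes

$$\|Y-Z\beta\|^2+\lambda\sum_jw_j|\beta_j|,\qquad w_j=(|\hat\beta_j|+\eta)^{-\gamma}.\tag{4}$$

The estimator of Callot and Kock (2013) has $\eta=0$, and its objective function is the sum of (4) over the equations. We allow a deterministic offset $\eta=\eta_T\ge0$, as in Zou and Zhang (2009), and a different $\lambda$ in each equation. Let $\check\beta(\lambda)$ denote least squares refitted on the variables selected by $\tilde\beta(\lambda)$.

For this section and the next, define

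$$\sigma=\sqrt{g/T},\qquad \nu=\sigma+\eta,\qquad D_T=(\rho/\nu)^{2\gamma/(1+\gamma)}.$$

Least squares on the active groups has loss $O_p(\sigma^2)$. The quantity $D_T$ will be the factor lost relative to this oracle.

**Theorem 1.** *There are $\delta,c>0$ with the following property. Let $g=1$, let Assumption 3 hold, and let $k$ be a power of two with $k\to\infty$ and $k/D_T\to0$. Let $n$ be the largest multiple of $k$ not exceeding $\delta N$. For large $T$ there is $b\in[c\rho,1/2]$ such that, in each equation $i\le n$ of (3), the following hold with probability tending to one, uniformly in $i$:*

1. *Forecast loss: $\inf_{\lambda\ge0}\mathcal L(\tilde\beta(\lambda))\ge ck/T$.*
2. *Refitting: $\inf_{\lambda\ge0}\mathcal L(\check\beta(\lambda))\ge ck/T$.*
3. *Selection: for every $\lambda\ge0$, the selected model either omits the relevant variable or contains at least $ck/\log T$ variables.*

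The infima are taken after the data are observed. Hence the theorem covers BIC, cross-validation and even tuning with knowledge of $\beta^*$.

For $\gamma=1$ and $\eta=0$ we have $D_T=Np/\sqrt T$. Thus the $\sqrt T$-consistency in Theorem 1 of Callot and Kock (2013) cannot be extended over this class to any regime with $N/\sqrt T\to\infty$, even for a single equation. When $N$ is proportional to $T$, the coefficient $b$ is bounded away from zero and $k$ may be of any order below $\sqrt T$.

The mechanism is as follows. We choose $b$ so that its least squares estimate has mean exactly zero. At the same time, $k$ irrelevant variables have estimates of order $\rho/\sqrt k$. The relevant variable is therefore penalized much more heavily than these $k$ variables. A penalty that excludes them shrinks $b$ too much, and a smaller penalty admits the noise from all $k$ of them.

## 4. Adaptive group Lasso

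For general $g$, let $\tilde\beta(\lambda)$ minimize

$$\|Y-Z\beta\|^2+\lambda\sum_jw_j\|\beta_{G_j}\|,\qquad w_j=(\|\hat\beta_{G_j}\|+\eta)^{-\gamma}.\tag{5}$$

Pooling initial estimates within groups does not remove the problem.

**Theorem 2.** *There are $\delta,c>0$ with the following property. Let Assumption 3 hold, and let $k$ be a power of two with $k\to\infty$ and $k/D_T\to0$. Let $n$ be the largest multiple of $gk$ not exceeding $\delta N$. For large $T$ there is $b\in[c\rho,1/2]$ such that, uniformly over the equations $i\le n$ of (3),*

$$P\Big(\inf_{\lambda\ge0}\mathcal L(\tilde\beta(\lambda))\ge cgk/T\Big)\to1.$$

The conditions imply $gk=o(N)$, so $n/N\to\delta$. By Markov's inequality, the bound fails in only $o_p(n)$ of the first $n$ equations. The lower bounds on the loss in Theorems 1 and 2 therefore also hold, with a smaller $c$, for the loss averaged over all $N$ equations.

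**4.1. Some limitations.** These are worst-case results. The coefficient $b$ is chosen to produce a cancellation, and the constants may be small. We do not claim that this cancellation occurs in the data of Callot and Kock (2013). The results concern least squares weights only. The upper bound below is proved for Gaussian errors, for one equation at a time, and in probability rather than in mean.

## 5. Forecasting

We now show that the example is least favorable, and compare with the plain Lasso.

**Theorem 3.** *Let Assumptions 1–4 hold. There are deterministic choices of $\lambda_T$, depending only on $N,T,p,g,\gamma,\eta$ and the constants in the assumptions, for which the following hold uniformly over the VARs satisfying the assumptions:*

1. *The estimator (5) satisfies*
$$\mathcal L(\tilde\beta(\lambda_T))=O_p\Big(\sigma^2\Big[D_T+\big(1+\sigma^2\nu^{-2}\log T\big)^\gamma\log T\Big]\Big).$$
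2. *The plain (group) Lasso, which has $w_j=1$, has loss $O_p(\sigma^2\log T)$.*

Part 2 is a standard type of bound and is included for comparison. The term $D_T$ enters part 1 only through the bias of $\hat\beta$, which would be absent with strictly exogenous regressors.

**Corollary.** *Consider the class defined by Assumptions 1–4 with $A\ge2$, $\theta\ge2^{-1/p}$ and $s_0\ge1$.*

1. *Suppose that $0\le\eta\le\sigma$ and $N^2/(gT)\ge T^\varepsilon$ for some $\varepsilon>0$. Put*
$$R_T=\frac gT\Big(\frac{N^2}{gT}\Big)^{\gamma/(1+\gamma)}.$$
*Then $\inf_\lambda\mathcal L(\tilde\beta(\lambda))=O_p(R_T)$ uniformly over the class. For every positive $r_T=o(R_T)$, there is a sequence of VARs in the class along which $\inf_\lambda\mathcal L(\tilde\beta(\lambda))/r_T\to\infty$ in probability.*
2. *With $\eta=\rho+\sigma\sqrt{\log T}$, we have $\mathcal L(\tilde\beta(\lambda_T))=O_p(\sigma^2\log T)$ uniformly over the class.*

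For $\gamma=1$ the rate is $R_T=\sqrt g\,N/T^{3/2}$, and a larger $\gamma$ makes it worse. An offset of $1/T$ or $1/\sqrt T$ leaves it unchanged. An offset that covers both the bias and the noise of least squares restores the bound of the plain Lasso, and it depends on the dimensions alone.

## 6. Conclusion

We have found the worst-case forecast rate of the adaptive Lasso and the adaptive group Lasso with least squares weights in large, sparse, uniformly stable and well-conditioned Gaussian VARs. Once $N^2/(gT)$ grows like a power of $T$, both can be worse than their unweighted versions by a power of $T$, however they are tuned. An oracle theory at these dimensions must therefore change the weights or exclude models as simple as (3).

## 7. Proofs (appendix)

Throughout, $T$ is sufficiently large and $\int$ denotes the average over $\omega\in[-\pi,\pi]$.

Call a centered stationary Gaussian process $y_t$ *regular* if $\|Ey_ty_{t-h}'\|\le K\theta^{|h|}$ and its spectral density $\mathcal F(\omega)=\sum_hE(y_ty_{t-h}')e^{-\mathrm ih\omega}$ satisfies $\mathcal F\ge cI$. Assumptions 1 and 2 imply regularity. Indeed, $B_h=\Psi_h-\sum_{l<h}B_l\Psi_{h-l}$ shows that the autoregressive polynomial is bounded on the unit circle, which gives the lower bound on $\mathcal F$.

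Lemmas 1–4 hold for all regular processes under Assumption 3, except that statements involving $\beta^*$ or $\epsilon$ refer to the VAR. Put

$$Q=(Z'Z)^{-1},\quad Z^+=QZ',\quad M=I-ZZ^+,\quad \hat C=Z'Z/T,\quad s=Z'\epsilon/T,$$

and $\Lambda=1+\|(Y,Z)\|/\sqrt T+T\|Q\|$.

**Lemma 1.** *$P(\Lambda>x)\le x^{-cT}$ for $x\ge K$. Hence $\|\Lambda\|_{L^q}\le K$ for $q\le cT$, and $cI\le\hat C\le KI$ with probability tending to one.*

*Proof.* For a unit vector $v$, the Gaussian vector $(Y,Z)v$ has covariance at most $KI$. A $1/2$-net of the sphere gives $P(\|(Y,Z)\|>x\sqrt T)\le e^{-cx^2T}$ for $x\ge K$.

For $v=(v_1',\dots,v_p')'\in\mathbb R^{Np}$ write $v(z)=\sum_{l=1}^pv_lz^l$, and let $\|v\|=1$. The covariance of $Zv$ is Toeplitz with symbol at least $c\|v(e^{\mathrm i\omega})\|^2$. Its determinant is a product of $T$ prediction variances. By Kolmogorov's formula, each is at least $\exp\int\log(c\|v(e^{\mathrm i\omega})\|^2)$.

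Projecting $v(z)$ on the direction of its longest coefficient gives a scalar polynomial with a coefficient of size at least $p^{-1/2}$. Every coefficient of a polynomial $\phi$ of degree at most $p$ is bounded by $2^p\exp\int\log|\phi(e^{\mathrm i\omega})|$ (Mahler, 1960). So the determinant is at least $c^T$, the density of $Zv$ is at most $K^T$, and $P(\|Zv\|\le2t\sqrt T)\le(Kt)^T$.

Now take $x=t^{-(1-\bar\rho)/2}$ and a net of mesh $t/x$. For $t\le c$,

$$P\Big(\min_{\|v\|=1}\|Zv\|\le t\sqrt T\Big)\le(3x/t)^{\bar\rho T}(Kt)^T+e^{-cx^2T}\le t^{cT}.\qquad\square$$

We use three facts about a smooth function $X$ of a standard Gaussian vector $\xi$:

- Integration by parts: $E\xi_jX=E\partial_jX$.
- For $q\ge2$, $\|X-EX\|_{L^q}\le K\sqrt q\,(E\|\nabla X\|^q)^{1/q}$ (Pisier, 1986).
- The total variation distance between $X$ and the normal law with the same mean and variance is at most $2\sqrt5\,(E\|\nabla X\|^4\,E\|\nabla^2X\|^4)^{1/4}/\operatorname{Var}X$ (Chatterjee, 2009, Theorem 2.2).

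The data are a linear image of such a $\xi$ under a map of bounded norm. Our functions are polynomials in $Y$, $Z$ and $Q$. To apply the three facts, replace $Q$ by $(Z'Z+tI)^{-1}$ and let $t\downarrow0$. Lemma 1 justifies dominated convergence.

Let $J_h$ be the $T\times T$ matrix with $(t,t')$ entry $1\{t-t'=h\}$. Define

$$\hat m_h=T^{-1}\operatorname{tr}(J_hM),\qquad\Gamma(h)=EZ_tZ_{t-h}',\qquad\Gamma_Y(h)=EZ_ty_{t-h,i}.$$

**Lemma 2.** *Let $u,v$ be unit vectors and let $X$ be $u'\hat\beta$, $u's$ or $u'\hat Cv$. Then $\|X-EX\|_{L^q}\le K\sqrt{q/T}$ for $2\le q\le\log T$. Moreover, $\operatorname{sd}(\hat m_h)\le K/T$ and $\operatorname{sd}(\operatorname{tr}\Gamma(h)Q)\le K\theta^{|h|}/T$.*

*Proof.* Each $X$ is built from products of $Y/\sqrt T$, $Z/\sqrt T$ and $TQ$, and $d(TQ)=-(TQ)(d\hat C)(TQ)$. Therefore

$$\|\nabla X\|\le K\Lambda^K/\sqrt T,\qquad\|\nabla^2X\|\le K\Lambda^K/T.\tag{6}$$

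Likewise, $\|dM\|_F$ and $T\|dQ\|_F$ are at most $K\Lambda^KT^{-1/2}\|d\xi\|$. Also $\|J_h\|_F\le\sqrt T$ and $\|\Gamma(h)\|_F\le K\theta^{|h|}\sqrt T$. Pisier's inequality and Lemma 1 give all the claims. $\square$

Since $Es=0$, Minkowski's inequality gives, for every group $G$,

$$\big\|\,\|s_G\|+\|(\hat\beta-E\hat\beta)_G\|\,\big\|_{L^q}\le K\sigma\sqrt q,\qquad 2\le q\le\log T.\tag{7}$$

The maximum of these variables over $k\ge2$ groups is thus $O_p(\sigma\sqrt{\log k})$. Taking $q=\log T$ shows that the maximum over all groups is at most $K\sigma\sqrt{\log T}$ with probability tending to one.

Put $F=\sum_h\Gamma(h)e^{-\mathrm ih\omega}$ and $f=\sum_h\Gamma_Y(h)e^{-\mathrm ih\omega}$. For a positive even function $m$, let

$$C(m)=\int mF,\qquad\beta(m)=C(m)^{-1}\int mf.$$

Thus $\beta(m)$ is the population regression coefficient for a process with spectral density $m\mathcal F$. From now on,

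$$m(\omega)=\sum_h(E\hat m_h)e^{-\mathrm ih\omega}=E\,v_\omega^*Mv_\omega,\qquad v_\omega=T^{-1/2}(e^{\mathrm it\omega})_{t=1}^T.$$

The next proof follows the integration by parts method of random matrix theory (see Pastur and Shcherbina, 2011).

**Lemma 3.** *We have $c\le m\le1$, $1-m\le K\rho$ and $\|E\hat\beta-\beta(m)\|\le K/T$. In the VAR, $\|E\hat\beta-\beta^*\|\le K\rho$. Uniformly in $\omega$,*

$$1/m=1+T^{-1}\operatorname{tr}\big(FC(m)^{-1}\big)+O(T^{-1}+\rho T^{-1/2}).\tag{8}$$

*Proof.* The required differentials are

$$dZ^+=Q(dZ)'M-Z^+(dZ)Z^+,\qquad d(MY)=M\big(dY-(dZ)\hat\beta\big)-ZQ(dZ)'MY.$$

In each of the identities $Z'MY=0$, $ZZ^+=I-M$ and $Z'Z^{+\prime}=I$, integrate by parts with respect to the first factor. This gives

$$\begin{aligned}
0&=\sum_hE\big[\hat m_h(\Gamma_Y(h)-\Gamma(h)\hat\beta)\big]-T^{-1}\sum_hE\big[\Gamma(h)Z^+J_hMY\big],\\
I-EM&=\sum_hE\big[\operatorname{tr}(\Gamma(h)Q)J_hM\big]-\sum_hE\big[J_hZ^{+\prime}\Gamma(h)Z^+\big],\\
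I&=\sum_hE\big[\hat m_h\Gamma(h)TQ\big]-\sum_hE\big[\Gamma(h)Z^+J_hZ^{+\prime}\big].
\end{aligned}$$

The last term in each line has norm $O(1/T)$, because $\|Z^+\|^2\le\Lambda/T$ and $\|Y\|\le\Lambda\sqrt T$. By Lemma 2 and Cauchy–Schwarz, replacing $\hat m_h$ and $\operatorname{tr}(\Gamma(h)Q)$ by their means costs a further $O(1/T)$. With $U=\sum_h\operatorname{tr}(\Gamma(h)EQ)J_h$, we obtain

$$C(m)E\hat\beta=\int mf+O(1/T),\quad(I+U)EM=I+O(1/T),\quad C(m)\,TEQ=I+O(1/T).\tag{9}$$

The matrix $U$ is symmetric and Toeplitz, with coefficients bounded by $K\rho\theta^{|h|}$ and symbol $\operatorname{tr}(F\,EQ)\in[0,K\rho]$. Summing the boundary terms gives $\|Uv_\omega-\operatorname{tr}(F\,EQ)v_\omega\|\le K\rho/\sqrt T$. The second relation in (9) now yields

$$\big(1+\operatorname{tr}(F\,EQ)\big)m=1+O(T^{-1}+\rho T^{-1/2}).$$

As $M\le I$ and $\rho\ge1/T$, the bounds on $m$ follow. In particular $C(m)\ge cI$. The first relation in (9) then gives the formula for $E\hat\beta$, and the third gives (8).

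In the VAR, $\int(f-F\beta^*)=0$. Hence $\beta(m)-\beta^*=C(m)^{-1}\int(m-1)(f-F\beta^*)$, which has norm at most $K\rho$. $\square$

The next lemma shows that cancellation cannot push an initial estimate much below its sampling error.

**Lemma 4.** *For every group $G$, $\|\hat\beta_G\|^{-1}=O_p(\sigma^{-1})$, uniformly. Hence each $w_j=O_p(\nu^{-\gamma})$.*

*Proof.* Fix a unit vector $u$. We first prove $\operatorname{Var}(u'\hat\beta)\ge c/T$. Let $\iota$ be the $i$th unit vector of $\mathbb R^N$. In the polynomial notation of Lemma 1, set

$$\alpha(z)=\iota-\beta(m)(z),\qquad\zeta(z)=(C(m)^{-1}u)(z),$$

and let $H=\zeta\alpha^*+\alpha\zeta^*$, evaluated at $z=e^{\mathrm i\omega}$.

*Step 1: $\int\|H\|_F^2\ge c$.* Give vector polynomials of degree at most $p$ the inner product $\int m\,v_1^*\mathcal Fv_2$. Its norm $|\cdot|_m$ is uniformly equivalent to the Euclidean norm of the coefficients, and $|zv|_m=|v|_m$ when $\deg v<p$. By the definition of $\beta(m)$, the polynomial $\alpha$ is orthogonal to all polynomials vanishing at zero.

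Suppose that $\int\|H\|_F^2\to0$ along a sequence. The coefficients of $\alpha$ and $\zeta$ span a space of dimension at most $2p+1$. Restrict to this space and pass to a subsequence on which the polynomials and the inner products converge. The limits retain the properties above, and satisfy $\alpha(0)\ne0$, $\zeta\ne0$, $\zeta(0)=0$ and $H=0$.

If $\alpha(z_0)=0$, write $\alpha=(1-z/z_0)\alpha_1$. Then $\alpha_1=\alpha+z\alpha_1/z_0$ is an orthogonal decomposition, so

$$|\alpha_1|_m^2=|\alpha|_m^2+|\alpha_1|_m^2/|z_0|^2 .$$

This forces $|z_0|>1$, so $\alpha$ has no zero in the closed unit disk.

On the circle, $H=0$ implies $\zeta=\phi\alpha$ for a purely imaginary scalar $\phi$. The $2\times2$ minors of the matrix $(\zeta,\alpha)$ therefore vanish identically, and $\phi$ extends holomorphically to the closed disk, with $\phi(0)=0$. Its real part vanishes on the circle, so $\phi=0$. This contradicts $\zeta\ne0$.

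*Step 2: change of measure.* The function $\mathcal F^\sharp=\mathcal F+H/\sqrt T$ is the spectral density of a real regular process. Let $V$ and $V^\sharp$ be the two covariance matrices of the data, and put $\Xi=V^{-1/2}(V^\sharp-V)V^{-1/2}$. Then $\|\Xi\|\le K/\sqrt T$ and $\|\Xi\|_F\le K$. The $\chi^2$-divergence between the two laws is $\det(I-\Xi^2)^{-1/2}-1\le K$. Consequently,

$$|E^\sharp X-EX|\le K\operatorname{sd}(X)\tag{10}$$

for every square integrable statistic $X$.

Taking $X=\hat m_h$ shows that every Fourier coefficient of $m^\sharp-m$ is $O(1/T)$. Lemma 3 and the summability of the autocovariances give $E^\sharp\hat\beta=\beta^\sharp(m)+O(1/T)$. Therefore

$$u'(E^\sharp\hat\beta-E\hat\beta)=\frac1{\sqrt T}\int m\,\zeta^*H\alpha+O(1/T)=\frac1{2\sqrt T}\int m\|H\|_F^2+O(1/T).$$

By Step 1 this is at least $c/\sqrt T$, and (10) proves the variance bound.

*Step 3: small probabilities.* By (6) and Chatterjee's inequality, $\sqrt Tu'\hat\beta$ is within $K/\sqrt T$ in total variation of a normal variable with variance at least $c$. Hence $P(|\hat\beta_j|\le x/\sqrt T)\le K(x+T^{-1/2})$.

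If $\|\hat\beta_G\|\le x\sigma/\sqrt2$, at least half of the coordinates in $G$ satisfy $|\hat\beta_j|\le x/\sqrt T$. By Markov's inequality this has probability at most $2K(x+T^{-1/2})$. $\square$

We turn to the example. For $i\le n$, define the partner of series $i$ by $x_{t,i}=\sum_jO_{ij}y_{t,n+j}$. Replacing the second block of series by the partners is an orthogonal change of variables, which leaves $M$ unchanged and rotates $\hat\beta$. The new system consists of independent blocks. There are $n$ identically distributed pairs $(y_{t,i},x_{t,i})$, each with error correlation $1/2$, and $N-2n$ single series.

Let $\mu_1(b)$ and $\mu_2(b)$ be the expected least squares coefficients of $y_{t-p,i}$ and $x_{t-p,i}$ in equation $i$. They are the same for all $i\le n$. Coefficients belonging to any other block have mean zero, since changing the sign of that block preserves the law of the data.

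**Lemma 5.** *There are $\delta,c>0$ such that, under Assumption 3, if $N\to\infty$ and $1\le n\le\delta N$, then for large $T$ some $b\in[c\rho,1/2]$ satisfies $\mu_1(b)=0$ and $|\mu_2(b)|\ge c\rho$.*

*Proof.* All constants in this proof are independent of $\delta$ and of $b\in[0,1/2]$. Put $a=1/2$ and $z=e^{\mathrm ip\omega}$.

*Step 1: the function $m$.* Let $F_0$ be the $p\times p$ block of $F$ belonging to one single series, and let

$$\Phi(m)=p^{-1}\operatorname{tr}\Big(F_0\big(\textstyle\int mF_0\big)^{-1}\Big).$$

Each pair contributes at most $K$ to the trace in (8). Hence, for large $T$,

$$1/m=1+\rho\Phi(m)+O(\delta\rho).\tag{11}$$

Define

$$r=\frac{1-\rho}{5/4+\sqrt{9/16+\rho^2}}\in[c,a),\qquad\text{so that}\qquad\rho=\frac{(1-ar)(1-r/a)}{1-r^2}.$$

Put

$$m_0=1-\rho\frac{1-r^2}{|1-rz|^2}=\frac ra\,\frac{|1-az|^2}{|1-rz|^2}.\tag{12}$$

The spectral density $|1-az|^{-2}$ of a single series and $m_0$ are both functions of $p\omega$, so $\int m_0F_0$ is a multiple of $I_p$. It follows that $m_0\Phi(m_0)=(1-r^2)/|1-rz|^2$, and hence $1/m_0=1+\rho\Phi(m_0)$.

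Let $t=\max_\omega m/m_0$. Then $\Phi(m)\ge\Phi(m_0)/t$. At a maximizing frequency, (11) gives

$$\frac{1+\rho\Phi(m_0)}t\ge1+\frac{\rho\Phi(m_0)}t-K\delta\rho.$$

Thus $t\le1+K\delta\rho$ for small $\delta$. The same argument at the minimum shows that $m=m_0+O(\delta\rho)$. By Lemma 3,

$$\|E\hat\beta-\beta(m_0)\|\le K\delta\rho.\tag{13}$$

*Step 2: the coefficients $\beta(m_0)$.* By (12), these are the population regression coefficients after every series is filtered by $(1-aL^p)/(1-rL^p)$, where $L$ is the lag operator. The filtered pair $(y_t^\circ,x_t^\circ)$ has transfer functions

$$\psi(z)=\frac{1-az}{(1-rz)(1-bz)}\qquad\text{and}\qquad\frac1{1-rz}.$$

Its autocovariances vanish except at multiples of $p$. So only the coefficients $\pi_1(b)$ of $y^\circ_{t-p}$ and $\pi_2(b)$ of $x^\circ_{t-p}$ can be nonzero. They solve $\Omega\pi=\chi$, where $\Omega$ is the covariance matrix of the filtered pair and $cI\le\Omega\le KI$. Summing geometric series, with the first expression in (12) used for $\chi_1$, gives

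$$\Omega_{22}=\frac1{1-r^2},\qquad\Omega_{12}=\frac{\psi(r)}2,\qquad\chi_1=\frac a{r(1-b^2)}\Big(b-\rho\frac{r+b}{1-rb}\Big),$$

$$\chi_2=\frac{\psi(r)-1}{2r}=\frac{b-b_0}{2(1-rb)},\qquad\text{where}\quad b_0=\frac{a-r}{1-r^2}=\frac{a\rho}{1-ar}\in(0,a].$$

In particular, $\pi_1$ is Lipschitz in $b$ with constant $K$.

At $b=0$ we have $\chi=(-a\rho,-b_0/2)'$, so

$$\pi_1(0)\det\Omega=-\frac{3a\rho}{4(1-r^2)}.$$

At $b=b_0$ we have $\chi_2=0$. Using $1-rb_0=(1-ar)/(1-r^2)$ and $r+b_0=(a-r^3)/(1-r^2)$, we find

$$\chi_1=\frac{a\rho r^2}{(1-b_0^2)(1-ar)}.$$

Hence $\pi_1(0)\le-c\rho$ and $\pi_1(b_0)\ge c\rho$.

*Step 3: cancellation.* The function $\mu_1$ is continuous, because the law of the data is continuous in $b$ and $E\|\hat\beta\|^2$ is uniformly bounded. For small $\delta$, (13) shows that $\mu_1$ changes sign on $[0,b_0]$. Let $b$ be a zero.

Then $|\pi_1(b)|\le K\delta\rho$, so the Lipschitz bound gives $b\ge c\rho$ and $b_0-b\ge c\rho$. Thus $|\chi_2|\ge c\rho$. Since $\Omega_{22}\pi_2=\chi_2-\Omega_{12}\pi_1$, (13) gives $|\mu_2(b)|\ge c\rho-K\delta\rho$. It remains to take $\delta$ small. $\square$

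**Proof of Theorems 1 and 2.** Since $D_T\to\infty$, we have $\rho/\sigma\to\infty$ and

$$k=o\big((\rho/\sigma)^{2\gamma/(1+\gamma)}\big),\qquad\text{hence}\qquad\sigma^2k\log k=o(\rho^2).\tag{14}$$

In particular $N\to\infty$ and $gk=o(N)$. Take $b$ from Lemma 5 and fix $i\le n$. The exceptional events and the $o_p$ and $O_p$ terms below do not depend on $\lambda$, and their bounds are uniform in $i$.

*The weights.* Label the active group $G_1$. Let $\mathcal K$ index the $k$ groups that contribute to $x_{t-p,i}$, and let $\mathcal I$ be their union. Let $u$ be the unit vector, supported on $\mathcal I$, with $u'Z_t=x_{t-p,i}$. By Lemma 5,

$$E\hat\beta_{G_1}=0,\qquad\|E\hat\beta_{G_j}\|\ge c\rho/\sqrt k\quad(j\in\mathcal K).$$

By (7), $w_1^{-1}=O_p(\nu^\gamma)$. By (7) and (14), $\min_{j\in\mathcal K}\|\hat\beta_{G_j}\|\ge c\rho/\sqrt k$ with probability tending to one. Writing $\bar w^2=\sum_{j\in\mathcal K}w_j^2$, we obtain

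$$\bar w^2/w_1^2=O_p\big(k^{1+\gamma}(\nu/\rho)^{2\gamma}\big)=O_p\big((k/D_T)^{1+\gamma}\big)=o_p(1).\tag{15}$$

*The scores.* Complete $u$ to an orthonormal basis of $\mathbb R^{\mathcal I}$. The other $gk-1$ basis vectors define i.i.d. autoregressions that are independent of $\epsilon$. Given $\epsilon$, the corresponding coordinates of $s$ are i.i.d. $\mathcal N(0,V)$, where $c/T\le V\le K/T$ with probability tending to one. Also $u's=O_p(T^{-1/2})$. Adding an independent normal coordinate along $u$, we get

$$\|s_{\mathcal I}-\sqrt V\xi\|=O_p(T^{-1/2})$$

for a standard Gaussian vector $\xi$ of length $gk$.

Fix $x\in(0,1]$. By the law of large numbers, with probability tending to one at most a fraction $x/2$ of the $|\xi_j|$ lie below a suitable positive constant. So there is $c_x>0$ such that, with probability tending to one,

$$\|s_S\|\ge c_x\sigma\sqrt k\qquad\text{for all }S\subseteq\mathcal I\text{ with }|S|\ge xgk.\tag{16}$$

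*The forecast loss.* Put $\Delta=\tilde\beta(\lambda)-\beta^*$ and $\tau=\lambda/(2T)$. The first order conditions are

$$\hat C\Delta=s-\tau v,\tag{17}$$

where $\|v_{G_j}\|\le w_j$, and $v_{G_j}=w_j\tilde\beta_{G_j}/\|\tilde\beta_{G_j}\|$ if $\tilde\beta_{G_j}\ne0$. On the event $cI\le\hat C\le KI$, they imply

$$\|s_{\mathcal I}\|\le\tau\bar w+K\|\Delta\|.\tag{18}$$

If $\tilde\beta_{G_1}=0$, then $\|\Delta\|\ge b\ge c\sigma\sqrt k$ by (14). Otherwise, (17) gives $\tau w_1\le\|s_{G_1}\|+K\|\Delta\|$. Combining this with (15), (16), (18) and $\|s_{G_1}\|=O_p(\sigma)$,

$$K\|\Delta\|\ge\|s_{\mathcal I}\|-\|s_{G_1}\|\ge c\sigma\sqrt k$$

with probability tending to one. Since $\mathcal L(\tilde\beta)\ge c\|\Delta\|^2$, this proves Theorem 2 and part 1 of Theorem 1.

*Refitting and selection.* Let $g=1$ and let $S$ be the support of $\tilde\beta(\lambda)$. We claim that, with probability tending to one,

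$$\|s_S\|\ge c\sqrt{k/T}\qquad\text{for every }\lambda\text{ with }1\in S.\tag{19}$$

This implies parts 2 and 3. If $1\notin S$, then $\|\check\beta-\beta^*\|\ge b$. If $1\in S$, then $\|\check\beta-\beta^*\|\ge\|s_S\|/\|\hat C\|$ and $|S|\ge\|s_S\|^2/\|s\|_\infty^2\ge ck/\log T$.

To prove (19), let $1\in S$ and put $\kappa=\tau w_1$. The vector $\Delta$ is supported on $S$, so multiplying (17) by $\Delta'$ gives

$$c\|\Delta\|^2+\tau\sum_{j\ne1}w_j|\Delta_j|\le(\|s_S\|+\kappa)\|\Delta\|.\tag{20}$$

Together with (15), (16) and (18), this shows that $\|s_S\|+\kappa\ge c\sqrt{k/T}$. If $\kappa\le\|s_S\|$, we are done. Suppose instead that $\kappa>\|s_S\|$. Then $\kappa\ge c\sqrt{k/T}$ and $\|\Delta\|\le K\kappa$.

Let $\mathcal J$ consist of all $p$ lags of series $i$ and of the $k$ series that make up its partner. For $j\notin\mathcal J$ we have $E\hat\beta_j=0$. By (7) and Lemma 4, $\max_{j\notin\mathcal J}w_1/w_j=O_p((\log T)^{\gamma/2})$. Using Cauchy–Schwarz on $\mathcal J$ and (20) on its complement,

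$$\|\Delta\|_1\le\kappa\,O_p\big(\sqrt k+(\log T)^{\gamma/2}\big).$$

By Lemma 2, the first column of $\hat C-C$ and the vector $(\hat C-C)u$ have maximum norm $O_p(\sqrt{\log T/T})$. Since $k\le T^{\gamma/(1+\gamma)}$, their inner products with $\Delta$ are $o_p(1)\kappa$. The terms $s_1$, $u's$ and $\tau u'v$ are also $o_p(1)\kappa$, the last by (15). Taking the first coordinate of (17), and its inner product with $u$, therefore gives

$$\begin{pmatrix}\frac1{1-b^2}&\frac1{2-b}\\[2pt]\frac1{2-b}&\frac43\end{pmatrix}\begin{pmatrix}\Delta_1\\u'\Delta\end{pmatrix}=\begin{pmatrix}\pm\kappa\\0\end{pmatrix}+o_p(1)\kappa.$$

Here the matrix is the covariance of $(y_{t-p,i},x_{t-p,i})$, which is uncorrelated with all other rotated regressors. It follows that $|u'\Delta|\ge c\kappa$. On the other hand,

$$|u'\Delta|\le\sqrt{|S\cap\mathcal I|/k}\;\|\Delta\|\le K\kappa\sqrt{|S\cap\mathcal I|/k}.$$

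Thus $|S\cap\mathcal I|\ge ck$, and (16) proves (19). $\square$

**Proof of Theorem 3.** Let $\mathcal A$ index the active groups and put $\tau=\lambda_T/(2T)$. When $\hat C\ge cI$, the objective function (5) divided by $2T$ is strongly convex with modulus $c$. The distance from its minimizer to $\beta^*$ is then at most $1/c$ times the norm of any subgradient at $\beta^*$. Choosing the shortest subgradient gives

$$c\,\mathcal L(\tilde\beta)\le\sum_{j\in\mathcal A}(\|s_{G_j}\|+\tau w_j)^2+\sum_{j\notin\mathcal A}\|s_{G_j}\|^2\,1\{\|s_{G_j}\|>\tau w_j\}.\tag{21}$$

For $w_j=1$ and $\tau=K\sigma\sqrt{\log T}$, the second sum vanishes with probability tending to one by (7). This proves part 2.

For part 1, take

$$\tau=\sigma\nu^\gamma\sqrt\Theta,\qquad\Theta=D_T+K_0(1+\sigma^2\nu^{-2}\log T)^\gamma\log T,$$

with $K_0$ a large constant. By Assumption 4, (7) and Lemma 4, the first sum in (21) is $O_p(\sigma^2\Theta)$.

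Put $a_j=\|E\hat\beta_{G_j}\|$ and $d_j=\|(\hat\beta-E\hat\beta)_{G_j}\|+\eta$, so that $w_j^{-1}\le(a_j+d_j)^\gamma$. Lemma 3 gives $\sum_{j\notin\mathcal A}a_j^2\le K\rho^2$. By (7) and the choice of $K_0$, with probability tending to one $\|s_{G_j}\|(2d_j)^\gamma\le\tau$ for all $j$. On this event, $\|s_{G_j}\|>\tau w_j$ implies $\|s_{G_j}\|(2a_j)^\gamma>\tau$. The second sum in (21) is then at most

$$4\tau^{-2/\gamma}\sum_{j\notin\mathcal A}a_j^2\,\|s_{G_j}\|^{2+2/\gamma}.$$

By (7), the expectation of this expression is at most

$$K\sigma^2(\rho/\nu)^2\Theta^{-1/\gamma}=K\sigma^2D_T^{1+1/\gamma}\Theta^{-1/\gamma}\le K\sigma^2D_T.$$

Markov's inequality completes the proof. $\square$

**Proof of the Corollary.** In part 1, $\sigma^2D_T$ is of order $R_T$ and $D_T$ dominates every power of $\log T$. Theorem 3 gives the upper bound. For the lower bound, choose powers of two $k\to\infty$ with $k=o(D_T)$ and $\sigma^2k/r_T\to\infty$, and apply Theorem 2. In part 2, $D_T\le1$ and $\sigma^2\nu^{-2}\log T\le1$, so Theorem 3 applies directly. $\square$

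## References

Abadir, K. M., K. Hadri, and E. Tzavalis (1999): "The influence of VAR dimensions on estimator biases," *Econometrica*, 67, 163–181.

Basu, S. and G. Michailidis (2015): "Regularized estimation in sparse high-dimensional time series models," *Annals of Statistics*, 43, 1535–1567.

Callot, L. A. F. and A. B. Kock (2013): "Oracle efficient estimation and forecasting with the adaptive Lasso and the adaptive group Lasso in vector autoregressions," manuscript of February 20; earlier version CREATES Research Paper 2012-38.

Chatterjee, S. (2009): "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probability Theory and Related Fields*, 143, 1–40.

Dalalyan, A. S., M. Hebiri, and J. Lederer (2017): "On the prediction performance of the Lasso," *Bernoulli*, 23, 552–581.

Ghosh, S., S. Gupta, and S. Ghosh (2026): "L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator," arXiv:2610.38092.

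Kapetanios, G., V. Sarafidis, and A. Ventouri (2026): "Model selection in high-dimensional linear regression using boosting with multiple testing," arXiv:2602.19705.

Kock, A. B. and L. Callot (2015): "Oracle inequalities for high dimensional vector autoregressions," *Journal of Econometrics*, 186, 325–344.

Leeb, H. and B. M. Pötscher (2008): "Sparse estimators and the oracle property, or the return of Hodges' estimator," *Journal of Econometrics*, 142, 201–211.

Mahler, K. (1960): "An application of Jensen's formula to polynomials," *Mathematika*, 7, 98–100.

Mikusheva, A. and M. Sølvsten (2023): "Linear regression with weak exogeneity," arXiv:2308.08958.

Nicholls, D. F. and A. L. Pope (1988): "Bias in the estimation of multivariate autoregressions," *Australian Journal of Statistics*, 30A, 296–309.

Pastur, L. and M. Shcherbina (2011): *Eigenvalue Distribution of Large Random Matrices*, American Mathematical Society.

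Pisier, G. (1986): "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 167–241.

Pötscher, B. M. and U. Schneider (2009): "On the distribution of the adaptive LASSO estimator," *Journal of Statistical Planning and Inference*, 139, 2775–2790.

van de Geer, S., P. Bühlmann, and S. Zhou (2011): "The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso)," *Electronic Journal of Statistics*, 5, 688–749.

Wang, H. and C. Leng (2008): "A note on adaptive group lasso," *Computational Statistics & Data Analysis*, 52, 5277–5286.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017): "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, 11, 752–799.

Zou, H. (2006): "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, 101, 1418–1429.

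Zou, H. and H. H. Zhang (2009): "On the adaptive elastic-net with a diverging number of parameters," *Annals of Statistics*, 37, 1733–1751.
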